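\documentclass{scrartcl}
\usepackage[utf8]{inputenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,enumitem,hyperref}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\setlist[enumerate]{label=(\roman*)}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\Pr}{\mathbb P}
\newcommand{\Q}{\mathcal Q}
\newcommand{\G}{\mathcal G}
\newcommand{\eps}{\varepsilon}
\newcommand{\nm}[1]{\Vert #1\Vert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{Rates of Convergence for Projected Means at Almost Every Expectation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Projected sample means can converge at virtually any rate. In finite dimension, however, rates slower than $n^{-1/2}$ require the expectation to lie in a null set. We determine what remains of this fact for compact subsets $\Q$ of an infinite-dimensional separable Hilbert space. Observations are independent and identically distributed with finite second moment, and ``almost every'' is meant in the sense of prevalence.

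Each compact, convex, symmetric set $K$ obeys a dichotomy. Either, for every closed $\Q\subseteq K$ and almost every point, all distributions with that expectation satisfy a $\sqrt n$ central limit theorem. Or, for some $\Q\subseteq K$, almost every point is the expectation of a Gaussian distribution that misses this rate. We give an exact criterion for the first case. For an ellipsoid, it says that the semi-axes are summable. The same criterion decides whether Alexandrov's theorem holds for all convex functions with subgradients in $K$.

We also find the worst-case exponent of the rate at almost every point in terms of the widths and the entropy of $\Q$. For sets of box dimension at most $d$, it is $1/\max(2,d)$. Finally, given any rate, we construct a compact set and a Gaussian location family for which convergence is slower than that rate at almost every location.
\end{abstract}

\section{Introduction}

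Let $H$ be a separable real Hilbert space and $\Q\subseteq H$ a nonempty compact set. Consider a random variable $Z$ in $H$ with $\E\nm Z^2<\infty$ and expectation $\mu$. If exactly one point $m\in\Q$ is nearest to $\mu$, it is the \emph{projected mean} of $Z$. Its estimator, the \emph{projected sample mean} $m_n$, is a point of $\Q$ nearest to the average $\bar Z_n$ of $n$ independent copies of $Z$. Ties are broken by a fixed Borel rule.

On a smooth manifold, and with $\mu$ in the region where the projection is smooth, $\sqrt n(m_n-m)$ is asymptotically normal. See \cite{HL,BP} for finite dimension and \cite{EPR} for Hilbert manifolds. Sch\"otz \cite{Sch} showed that virtually every other rate occurs for a suitable $\Q\subseteq\R^2$. Slow rates for intrinsic means, known as \emph{smeariness}, are studied in \cite{EH,Nak}.

In the examples of \cite{Sch}, the set is built around one preassigned expectation. We ask whether slow rates are only such a coincidence, or whether a fixed set can produce them at a typical expectation. The answer depends on the size of the set, and we locate the threshold exactly. We make no assumption of smoothness, convexity, or positive reach on $\Q$.

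\subsection{Null Sets, Medial Axis, and Reach}

A Borel set $N\subseteq H$ is \emph{null} (Haar null, shy) if there is a random variable $U$ in $H$ with
\[
\Pr(x+U\in N)=0\quad\text{for all }x\in H.
\]
Subsets of such sets are also called null, and ``almost every'' refers to this notion \cite{Chr,HSY}. Countable unions of null sets are null, and null sets have empty interior. In finite dimension they are the Lebesgue null sets. Every Lipschitz map from $H$ to a Hilbert space is G\^ateaux differentiable almost everywhere. For these facts see \cite[Chapter 6]{BL}.

Every point of $\Q$ nearest to $x$ is a subgradient at $x$ of the Lipschitz convex function
\begin{equation}\label{eq:phi}
\varphi_\Q(x):=\max_{q\in\Q}\big(\ip xq-\tfrac12\nm q^2\big).
\end{equation}
Hence the \emph{medial axis}, the set of points with several nearest points, is null. For $\mu$ outside it, compactness gives $m_n\to m$ almost surely. The rate is governed by the \emph{gap}
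\[
\Gamma_\mu(q):=\tfrac12\nm{\mu-q}^2-\tfrac12\dist(\mu,\Q)^2,\qquad q\in\Q .
\]
For $0<\lambda<1$, the bound $\Gamma_\mu(q)\ge\frac\lambda2\nm{q-m}^2$ holds on $\Q$ if and only if $m$ is also nearest to $m+(\mu-m)/(1-\lambda)$. Thus, quadratic growth of the gap is a condition on the reach along a single ray.

In finite dimension, the projection onto any closed set is differentiable almost everywhere \cite{Asp}. This follows from Alexandrov's theorem \cite{Ale} on second derivatives of convex functions. In $H$, projections onto convex sets are Lipschitz and hence G\^ateaux differentiable almost everywhere, see also \cite{FP}. But Alexandrov's theorem has no unrestricted extension to $H$ \cite{BN,MZ}. There is even an equivalent norm that is Fr\'echet differentiable only on a null set \cite{MM}. The recent paper \cite{Wan} treats the different question of second derivatives on a dense set. We are not aware of an earlier exact criterion for the almost everywhere statement, or of sharp almost everywhere rates on nonconvex sets in infinite dimension.

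\subsection{Our Approach}

The divergence of an estimator is its number of degrees of freedom in the sense of Stein \cite{Ste}. Our criterion asks how many degrees of freedom the gradient of a convex function can have throughout the unit ball, if its values lie in a given set $K$. If this number is bounded, duality yields a random perturbation of $\mu$ that almost surely creates quadratic growth. If it is unbounded, we discretize such gradients and obtain a set for which almost every point has near ties at infinitely many scales.

Several ingredients are borrowed. Measuring contact sets by a Jacobian goes back to Alexandrov and is used in Jensen's lemma \cite{Jen}. The double envelope in Section~\ref{ssec:pos} is that of Lasry and Lions \cite{LL}, and the last step there is Stepanoff's argument, cf.\ \cite{Bon}. Separating a minimizer from its competitors by random weights is the idea of the isolation lemma \cite{MVV}. Finding near ties by perturbing a Gaussian field comes from the theory of chaos and multiple valleys \cite{Cha,DEZ}.

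\subsection{Outline}

Section~\ref{sec:res} states the dichotomy (Theorem~\ref{thm:main}), the sharp exponent (Theorem~\ref{thm:exp}), and the result on arbitrarily slow rates (Theorem~\ref{thm:slow}). Section~\ref{sec:ill} evaluates the first two for ellipsoids, Sobolev balls, and sets of finite box dimension. Section~\ref{sec:proofs} contains the proofs.

\section{Results}\label{sec:res}

From now on, $H$ is infinite-dimensional, and $Z$ always has a finite second moment. Let $\mu$ have a unique nearest point $m\in\Q$. We say that $\mu$ \emph{has rate} $a_n$ if $\nm{m_n-m}=O_{\Pr}(a_n)$ for every $Z$ with expectation $\mu$. We call $\mu$ \emph{regular} if there is a bounded linear operator $A$ such that, for every such $Z$,
\[
\sqrt n\,(m_n-m)\to\mathcal N\big(0,A\operatorname{Cov}(Z)A^*\big)\quad\text{in distribution in }H.
\]
The limit may be degenerate. Polynomial rates are equivalent to growth of the gap.

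\begin{lemma}\label{lmm:gap}
Let $\Q$ be compact, let $\mu$ have a unique nearest point $m\in\Q$, and let $\beta\ge2$. Then $\mu$ has rate $n^{-1/\beta}$ if and only if there is $c>0$ with
\begin{equation}\label{eq:growth}
\Gamma_\mu(q)\ge c\nm{q-m}^{1+\beta/2}\quad\text{for all }q\in\Q.
\end{equation}
If there is no such $c$, then $n^{1/\beta}\nm{m_n-m}$ is not tight for some Gaussian $Z$ with expectation $\mu$.
\end{lemma}

Our main result concerns all closed subsets of a set $K$ of the following kind.
\begin{itemize}[leftmargin=4em]
\item[\textbf{(A0)}:] $K\subseteq H$ is nonempty, compact, convex, and $K=-K$.
\end{itemize}
Let $\G(K)$ be the class of smooth convex functions $g\colon H\to\R$ whose gradients lie in $K$ and span a finite-dimensional space. Such a function depends only on the orthogonal projection onto that space, so $\Delta g:=\tr\nabla^2g$ is well defined. Set
\[
\Lambda(K):=\sup_{g\in\G(K)}\ \inf_{\nm x\le1}\Delta g(x)\in[0,\infty].
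\]

We call a continuous convex function $\varphi\colon H\to\R$ \emph{twice differentiable} at $x$ if $\partial\varphi(x)=\{p\}$ and there is a bounded linear operator $A$ such that $(p_n-p)/t_n\to Av$ in norm whenever $t_n\searrow0$, $v_n\to v$, and $p_n\in\partial\varphi(x+t_nv_n)$.

\begin{theorem}\label{thm:main}
Assume \textbf{(A0)}. The following are equivalent.
\begin{enumerate}
\item $\Lambda(K)<\infty$.
\item Every continuous convex function on $H$ with all subgradients in $K$ is twice differentiable almost everywhere.
\item For every nonempty closed $\Q\subseteq K$, almost every $\mu\in H$ is regular.
\end{enumerate}
If $\Lambda(K)=\infty$, there is a nonempty closed $\Q\subseteq K$ with the following property. Almost every $\mu\in H$ has a unique nearest point $m$ and is the expectation of a Gaussian $Z$ for which $\sqrt n\nm{m_n-m}$ is not tight.
\end{theorem}

To describe the rates beyond this threshold, we use two measures of size. Let $N(\eps)$ be the least dimension of a linear subspace that is within distance $\eps$ of every point of $\Q$. Let $M(\eps)$ be the least number of closed $\eps$-balls centered in $\Q$ that cover $\Q$. Define
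\[
\tau(\Q):=\limsup_{\eps\searrow0}\frac{\log(1+N(\eps))}{\log(1/\eps)},\qquad
\nu(\Q):=\limsup_{\eps\searrow0}\frac{\log(1+\log M(\eps))}{\log(1/\eps)}.
\]
The first is the thickness exponent of \cite{HK}, and the second is the entropy exponent. Covering a ball in the approximating subspace shows that $\nu(\Q)\le\tau(\Q)$.

\begin{theorem}\label{thm:exp}
\leavevmode
\begin{enumerate}
\item Let $\Q$ be compact with $\tau(\Q)<\infty$. Almost every $\mu$ has rate $n^{-1/\beta}$ for all
\[
\beta>\max\big(2,\ \tau(\Q)+\nu(\Q)\big).
\]
If $\tau(\Q)+\nu(\Q)<2$, almost every $\mu$ is regular.
\item Let $0\le\nu\le\tau<\infty$ and $\tau+\nu\ge2$. There is a compact $\Q$ with $\tau(\Q)\le\tau$ and $\nu(\Q)\le\nu$ such that the set of points that have a unique nearest point, but do not have rate $n^{-1/(\tau+\nu)}$, is not null. If $\nu=0$, then $\Q$ has upper box dimension at most $\tau$.
\end{enumerate}
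\end{theorem}

Compactness alone guarantees no rate at all.

\begin{theorem}\label{thm:slow}
Let $a_n>0$ with $a_n\to0$. There are a compact set $\Q\subseteq H$ and a centered Gaussian random variable $Y$ in $H$ such that the following holds for almost every $\mu\in H$. The projected mean $m$ of $Z=\mu+Y$ is unique, $m_n\to m$ almost surely, and
\[
a_n^{-1}\nm{m_n-m}\to\infty\quad\text{in probability.}
\]
\end{theorem}

\begin{remark}[Order of quantifiers]
In the positive statements, one null set serves all distributions. Accordingly, in the negative statements of Theorems~\ref{thm:main} and~\ref{thm:exp}, the covariance of the offending distribution may depend on $\mu$, and the rate is missed along a subsequence. In Theorem~\ref{thm:slow}, the covariance is fixed and the divergence holds along the whole sequence.
\end{remark}

\section{Illustration}\label{sec:ill}

Fix an orthonormal basis $(e_j)$ and write $x_j=\ip x{e_j}$. A set $K$ is \emph{solid} if $x\in K$ and $|y_j|\le|x_j|$ for all $j$ imply $y\in K$. For solid sets, the criterion is explicit.

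\begin{corollary}\label{coro}
\leavevmode
\begin{enumerate}
\item If $K$ is solid and satisfies \textbf{(A0)}, then
\[
\Lambda(K)<\infty\quad\Longleftrightarrow\quad\sup_{x\in K}\sum_j|x_j|^{2/3}<\infty.
\]
For a compact box with half-widths $b_j$, this means $\sum_jb_j^{2/3}<\infty$. For a compact ellipsoid with semi-axes $b_j$, it means $\sum_jb_j<\infty$.
\item Let $H=L^2(\mathbb T^D)$ and let $K$ be the unit ball of the $L^2$-Sobolev space of order $s>0$. The statements of Theorem~\ref{thm:main}~(i)--(iii) hold if and only if $s>D$. If $s\le D$, then for every nonempty closed $\Q\subseteq K$, almost every $\mu$ has rate $n^{-\gamma}$ for all $\gamma<s/(2D)$. This is false for each $\gamma>s/(2D)$.
\item Let $\Q$ be compact with upper box dimension at most $d$. If $d<2$, almost every $\mu$ is regular. If $d\ge2$, almost every $\mu$ has rate $n^{-\gamma}$ for all $\gamma<1/d$, and for some such $\Q$ this is false for $\gamma=1/d$.
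\end{enumerate}
\end{corollary}

\begin{remark}[Parametric families]
For subsets of a Sobolev ball that have finite box dimension, half the smoothness in (ii) suffices. Such sets have $\nu(\Q)=0$ and $\tau(\Q)\le D/s$, so almost every $\mu$ is regular if $s>D/2$. An example is the set of all shifts of a periodic template on the line with Sobolev order $s>1/2$. This curve in $L^2(\mathbb T)$ need not be differentiable.
\end{remark}

\begin{remark}[Extrinsic mean]
If $Z$ takes values in $\Q$, then $\mu$ lies in the closed convex hull of $\Q$, which is compact and hence null. Our theorems therefore concern observations in the ambient space, as in least squares fitting of a misspecified model. They make no claim about typical distributions supported on $\Q$.
\end{remark}

\section{Proofs}\label{sec:proofs}

We write $P_V$ for the orthogonal projection onto a closed subspace $V$. Under \textbf{(A0)}, set $r_K:=\max_{x\in K}\nm x$. If $F\subseteq\spn K$ is a finite-dimensional subspace, then $K\cap F$ is convex, symmetric, and absorbing in $F$. It is therefore a neighborhood of $0$ in $F$.

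\subsection{Lemma~\ref{lmm:gap}}

With $\zeta_n:=\bar Z_n-\mu$, the point $m_n$ maximizes $\ip{\zeta_n}{q-m}-\Gamma_\mu(q)$ over $q\in\Q$. Comparison with $q=m$ gives $\Gamma_\mu(m_n)\le\nm{\zeta_n}\nm{m_n-m}$. Under \eqref{eq:growth}, we obtain $c\nm{m_n-m}^{\beta/2}\le\nm{\zeta_n}=O_\Pr(n^{-1/2})$.

Suppose \eqref{eq:growth} fails for every $c$. Choose $q_k\in\Q$ with $r_k:=\nm{q_k-m}>0$ and $\Gamma_\mu(q_k)\le2^{-k^2}r_k^{1+\beta/2}$. Put $v_k:=(q_k-m)/r_k$ and $Z:=\mu+\sum_k2^{-k}\xi_kv_k$ with independent standard normal $\xi_k$. Then $\sqrt n\zeta_n$ has the law of $Z-\mu$, and $\ip{Z-\mu}{v_k}$ has variance at least $4^{-k}$. So there is $C$ such that, for all $n$ and $k$, the event
\[
\ip{\sqrt n\zeta_n}{v_k}\ge2^{-k},\qquad\nm{\sqrt n\zeta_n}\le C
\]
has probability at least $1/10$. Take $n=n_k:=\lfloor4^{k^2-k-1}r_k^{-\beta}\rfloor$, which tends to infinity. Then $\Gamma_\mu(q_k)\le2^{-k-1}r_k/\sqrt n$. On the event above,
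\[
\frac C{\sqrt n}\nm{m_n-m}\ge\ip{\zeta_n}{m_n-m}-\Gamma_\mu(m_n)\ge\ip{\zeta_n}{q_k-m}-\Gamma_\mu(q_k)\ge\frac{2^{-k-1}r_k}{\sqrt n}.
\]
As $n_k^{1/\beta}2^{-k}r_k\to\infty$, tightness fails. \qed

\subsection{Theorem~\ref{thm:main}: Finite $\Lambda(K)$}\label{ssec:pos}

Assume $\Lambda:=\Lambda(K)<\infty$. We prove (ii) and deduce (iii) from it.

\emph{Step 1: The perturbation.} The closed unit ball $B$ is compact and metrizable in the weak topology, and its weak and norm Borel sets agree. The functions $\Delta g$, $g\in\G(K)$, form a convex subset of $C(B)$. It is disjoint from the open convex set $\{u\in C(B):\min u>\Lambda\}$. By the theorems of Hahn--Banach and Riesz, a nonzero signed measure separates the two sets. It is bounded below on the second set and is therefore positive. Normalize it and let $U$ have this law. As $\G(K)$ is invariant under translations,
\begin{equation}\label{eq:probe}
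\E\,\Delta g(x+U)\le\Lambda\quad\text{for all }g\in\G(K),\ x\in H.
\end{equation}

\emph{Step 2: Contact sets.} Let $\varphi$ be as in (ii) and $\lambda>0$. Let $C_\lambda(\varphi)$ be the set of $x$ for which there is $p\in K$ with
\begin{equation}\label{eq:contact}
\varphi(x+h)\le\varphi(x)+\ip ph+\frac{\nm h^2}{2\lambda}\quad\text{for all }h\in H.
\end{equation}
This set is closed because $K$ is compact. We claim
\begin{equation}\label{eq:weak}
\Pr\big(x+U\notin C_\lambda(\varphi)\big)\le\lambda\Lambda\quad\text{for all }x\in H.
\end{equation}

First let $\varphi(x)=\max_i(\ip x{q_i}-c_i)$ with finitely many $q_i\in K$. Then $\varphi$ and membership in $C_\lambda(\varphi)$ depend only on the projection onto $E:=\spn\{q_i\}$. On $E$, define
\begin{align*}
u(y)&:=\sup_x\Big(\varphi(x)-\frac{\nm{x-y}^2}{2\lambda}\Big)=\max_i\Big(\ip y{q_i}-c_i+\frac\lambda2\nm{q_i}^2\Big),\\
g(x)&:=\min_y\Big(u(y)+\frac{\nm{x-y}^2}{2\lambda}\Big).
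\end{align*}
The Moreau envelope $g$ is convex with Lipschitz gradient, and $\nabla g(x)=p$ if and only if $p\in\partial u(x-\lambda p)$. In particular, $\nabla g$ takes values in the convex hull of the $q_i$.

Fix $x\in E$ and put $p:=\nabla g(x)$, $y:=x-\lambda p$. If $\partial u(y)=\{p\}$, then $p=q_i$ for an index attaining the maximum in $u(y)$. Thus,
\[
\varphi(x)\ge u(y)+\frac\lambda2\nm p^2,\qquad\varphi(x+h)\le u(y)+\frac{\nm{\lambda p+h}^2}{2\lambda},
\]
and $x\in C_\lambda(\varphi)$. So, if $x\notin C_\lambda(\varphi)$, there is $p'\in\partial u(y)$ with $p'\ne p$. Then
\[
\nabla g\big(x+t\lambda(p'-p)\big)=p+t(p'-p)\quad\text{for }t\in[0,1].
\]
If $\nabla g$ is differentiable at $x$, its derivative is positive semidefinite and has the eigenvalue $1/\lambda$. Hence $\Delta g\ge1/\lambda$ Lebesgue almost everywhere on the open set $E\setminus C_\lambda(\varphi)$.

Mollify $g$ on $E$ at scale $\delta$ and compose with $P_E$. This gives $g_\delta\in\G(K)$ with $\liminf_{\delta\to0}\Delta g_\delta\ge1/\lambda$ at every point of $H\setminus C_\lambda(\varphi)$. Now \eqref{eq:weak} follows from \eqref{eq:probe} and Fatou's lemma.

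For general $\varphi$, choose supporting affine functions at a dense sequence of points, and let $\varphi_j$ be the maximum of the first $j$. These functions are $r_K$-Lipschitz and converge to $\varphi$ pointwise. By compactness of $K$, a point that lies in infinitely many $C_\lambda(\varphi_j)$ lies in $C_\lambda(\varphi)$. Fatou's lemma again gives \eqref{eq:weak}. Consequently, almost every point lies in $\bigcup_{k\in\mathbb N}C_{1/k}(\varphi)$.

\emph{Step 3: Differentiability.} Let $x\in C_\lambda:=C_\lambda(\varphi)$. By \eqref{eq:contact}, $\partial\varphi(x)=\{p\}$. For $p'\in\partial\varphi(x+h)$ and $\nm w=\nm h$,
\[
\ip{p'}w\le\varphi(x+h+w)-\varphi(x+h)\le\ip pw+\frac{2\nm h^2}\lambda .
\]
Therefore,
\begin{equation}\label{eq:calm}
\nm{p'-p}\le2\nm h/\lambda .
\end{equation}
In particular, $x\mapsto p$ is Lipschitz on $C_\lambda$. By Kirszbraun's theorem, it extends to a Lipschitz map $T\colon H\to H$.

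Outside a null set, both $T$ and $\dist(\cdot,C_\lambda)$ are G\^ateaux differentiable. Being Lipschitz, they are then Hadamard differentiable. Let $x\in C_\lambda$ be such a point. The distance function is minimal at $x$, so its derivative is $0$. Given $t_n\searrow0$ and $v_n\to v$, there are thus $x_n\in C_\lambda$ with $\nm{x+t_nv_n-x_n}=o(t_n)$. By \eqref{eq:calm} at $x_n$, every $p_n\in\partial\varphi(x+t_nv_n)$ satisfies
\[
p_n=T(x_n)+o(t_n)=p+t_nT'(x)v+o(t_n).
\]
Taking the union over $\lambda=1/k$ proves (ii).

\emph{Step 4: (ii) implies (iii).} The subgradients of $\varphi_\Q$ from \eqref{eq:phi} lie in the closed convex hull of $\Q$, hence in $K$. If $\varphi_\Q$ is twice differentiable at $\mu$, the nearest point to $\mu$ is unique, and every selection of nearest points is Hadamard differentiable at $\mu$. The central limit theorem in $H$ and the delta method show that $\mu$ is regular. \qed

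\subsection{Theorem~\ref{thm:main}: Infinite $\Lambda(K)$}

We prove the last assertion of the theorem. As $H$ is not null, this also shows that (iii) implies (i).

Assume $\Lambda(K)=\infty$. Replacing $g$ by $\delta R\,g(\cdot/R)$ shows that, for all $\delta,R,h>0$,
\begin{equation}\label{eq:scale}
\text{there is }g\in\G(\delta K)\text{ with }\Delta g(x)\ge h\text{ whenever }\nm x\le R.
\end{equation}

\emph{Step 1: Removing finitely many directions.} We show that $\Lambda(K\cap F^\perp)=\infty$ for every finite-dimensional subspace $F\subseteq\spn K$. Let $P:=I-P_F$. As $P_FK$ lies in a multiple of $K$, we have $PK\subseteq C(K\cap F^\perp)$ for some $C$. Take $g$ from \eqref{eq:scale} with $\delta=1$ and $R=2$. Fix a smooth probability density $\rho$ supported in the unit ball of $F$, and set
\[
\tilde g(x):=\int_Fg(Px+w)\rho(w)\,dw .
\]
Then $\tilde g/C\in\G(K\cap F^\perp)$. Integrating the second derivatives along $F$ by parts gives $\Delta\tilde g\ge h-r_K\int_F\nm{\nabla\rho}$ on the unit ball. As $h$ is arbitrary, the claim follows.

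\emph{Step 2: A finite set with many near ties.} For finite $S\subseteq H$, define the closed set
\[
\mathcal R_\eps(S):=\big\{x:\ \exists p\in S\ \forall p'\in S:\ \nm{x-p'}^2-\nm{x-p}^2\ge\eps\nm{p'-p}^2\big\}.
\]
Let $0<\eps\le1/2$. We construct a finite-dimensional space $V\subseteq\spn K$, a finite set $S\subseteq V\cap\eps K$, and a random variable $W$ in $V$ with $\nm W\le\eps$ such that
\begin{equation}\label{eq:block}
\Pr\big(x+W\in\mathcal R_\eps(S)\big)\le\eps\quad\text{for all }x\in V,\ \nm x\le1.
\end{equation}

Fix a unit vector $e\in\spn K$. Set
\[
s_0:=\eps^2/4,\qquad R:=12/s_0,\qquad L:=2\big(1+(R+1)^2\big)/s_0,
\]
and choose $h>0$ with $\exp(-\eps h/2)\le\eps/4$. For a small $\delta$, specified below, apply \eqref{eq:scale} to $K\cap e^\perp$. Let $E$ be the span of the gradients of the resulting $g$, and regard $g$ as a function on $E$. After adding a small multiple of $\sqrt{1+\nm x^2}$ and a constant, we may assume that $\nabla^2g$ is positive definite, $\nabla g\in2\delta K$, and $g(0)=0$.

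Then $\nabla g$ is a diffeomorphism onto an open subset of $E$. The convex conjugate $g^*$ is smooth there, and for $q=\nabla g(\xi)$ we have $\nabla g^*(q)=\xi$ and $\nabla^2g^*(q)=\nabla^2g(\xi)^{-1}$. Put
\[
D:=\{\nabla g(\xi):\nm\xi\le R\},\qquad z(q):=\max_Dg^*-g^*(q)+\frac L2\nm q^2 .
\]
On $D$, we have $\nm q\le2\delta r_K$ and $0\le g^*\le4\delta r_KR$. These bounds do not depend on $g$. So we can choose $\delta$ such that, on $D$,
\[
L\nm q\le1,\qquad0\le z(q)\le s_0/2,\qquad q\pm z(q)e\in\eps K .
\]
Let $D_j$ be increasing finite sets whose union is dense in $D$. Define
\[
V:=E\oplus\R e,\qquad S_j:=\{q\pm z(q)e:q\in D_j\},\qquad W:=W_0+W_1e .
\]
Here $W_0$ has a continuous density $\rho$ on $E$ supported in the ball of radius $\eps/2$, and $W_1$ is independent of $W_0$ and uniform on $[-\eps/2,\eps/2]$. We show that $S=S_j$ works for large $j$.

Fix $s\in[s_0,2]$ and let $\psi(q):=\frac12\nm q^2+\frac12(s-z(q))^2$. For $q\in D$, write $\xi:=\nabla g^*(q)$ and $\theta:=s-z(q)\in[s_0/2,2]$. As $\nm{\nabla z}\le R+1$, the choice of $L$ gives
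\begin{align}
\nabla\psi&=q+\theta(\xi-Lq),\label{eq:grad}\\
\nabla^2\psi&=I+\nabla z\otimes\nabla z+\theta(\nabla^2g^*-LI)\preceq2\nabla^2g^*.\label{eq:hess}
\end{align}
For $y\in E$, let $\psi_y(q):=\psi(q)-\frac\eps2\nm q^2-\ip yq$. With $x=y+\eps q$, we have the identity
\begin{equation}\label{eq:id}
\psi_y(q')-\psi_y(q)=\psi(q')-\psi(q)-\ip x{q'-q}-\frac\eps2\nm{q'-q}^2 .
\end{equation}

Suppose $x\in E$ and $x+se\in\mathcal R_\eps(S_j)$. As $s>0$, the nearest point has the form $q+z(q)e$. By \eqref{eq:id}, $q$ minimizes $\psi_{x-\eps q}$ over $D_j$. For Lebesgue almost every $y$, the minimizers $q_j(y)$ of $\psi_y$ over $D_j$ and $q(y)$ over $D$ are unique, because the minimal values are concave in $y$. For these $y$, compactness gives $q_j(y)\to q(y)$. The map $y\mapsto y+\eps q_j(y)$ is a translation on each of finitely many polyhedra. Hence, for $x_0\in E$ with $\nm{x_0}\le1$,
\begin{align*}
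\Pr\big(x_0+W_0+se\in\mathcal R_\eps(S_j)\big)&\le\int_E\rho\big(y+\eps q_j(y)-x_0\big)\,dy\\
&\xrightarrow{j\to\infty}\int_E\rho\big(y+\eps q(y)-x_0\big)\,dy=:J .
\end{align*}
Dominated convergence applies because all integrands vanish for $\nm y>2$.

Let $D_0$ be the compact set of points that minimize $\psi_y$ over $D$ for some $\nm y\le2$. Every point of $D_0$ has $\nm\xi<R$. Indeed, suppose $\nm\xi=R$. By \eqref{eq:grad}, $\nm{\nabla\psi_y-\theta\xi}\le5<\theta R$, so a small step in the direction $-\xi$ decreases $\psi_y$. The step stays in $D$, since the derivative of $\frac12\nm{\nabla g^*}^2$ in this direction is $-\ip{\nabla^2g^*\xi}\xi<0$. This contradicts minimality.

Thus, these minimizers are interior points and satisfy $y=\nabla\psi(q)-\eps q$ and $\nabla^2\psi(q)\succeq\eps I$. By \eqref{eq:hess}, on $D_0$,
\[
\frac{\det(\nabla^2\psi-\eps I)}{\det\nabla^2\psi}\le\exp\big(-\eps\tr[(\nabla^2\psi)^{-1}]\big)\le\exp\big(-\eps\Delta g(\xi)/2\big)\le\frac\eps4 .
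\]
Moreover, $\nabla\psi$ is injective on $D_0$: by \eqref{eq:id}, each $q\in D_0$ is the unique minimizer of $\psi-\ip{\nabla\psi(q)}\cdot$ over $D$. Two applications of the area formula yield
\begin{align*}
J&\le\int_{D_0}\rho(\nabla\psi-x_0)\det(\nabla^2\psi-\eps I)\,dq\\
&\le\frac\eps4\int_{D_0}\rho(\nabla\psi-x_0)\det\nabla^2\psi\,dq\le\frac\eps4 .
\end{align*}

By symmetry, the same bound holds for $s\in[-2,-s_0]$. The $e$-coordinate of $x+W$ lies in $(-s_0,s_0)$ with probability at most $\eps/2$. By the reverse Fatou lemma,
\[
\limsup_{j\to\infty}\Pr\big(x+W\in\mathcal R_\eps(S_j)\big)\le3\eps/4
\]
for each $x$ in the unit ball of $V$. As $W$ has a density on $V$, these probabilities are equicontinuous in $x$. The ball is compact, so \eqref{eq:block} holds for large $j$.

\emph{Step 3: The set $\Q$.} For $k=1,2,\dots$, apply Step 2 with $\eps=2^{-k}$ to the set $K\cap(V_1+\dots+V_{k-1})^\perp$, as Step 1 allows. This gives $V_k$, $S_k$, $W_k$ with mutually orthogonal $V_k$. Define
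\[
\Q:=\Big\{\sum_kq_k:q_k\in S_k\Big\},\qquad U:=\sum_kW_k .
\]
The set $\Q$ is compact and contained in $K$. Let $N$ be the Borel set of all $\mu$ with $P_{V_k}\mu\in\mathcal R_{2^{-k}}(S_k)$ for infinitely many $k$. For each $x\in H$, we have $\nm{P_{V_k}x}\le1$ eventually. So \eqref{eq:block} and the Borel--Cantelli lemma give $\Pr(x+U\in N)=0$, and $N$ is null.

If $\mu$ satisfies \eqref{eq:growth} with $\beta=2$, then varying only the $k$-th summand of $m$ shows that $P_{V_k}\mu\in\mathcal R_{2c}(S_k)$ for all $k$. Hence $\mu\in N$. Lemma~\ref{lmm:gap} now gives the assertion for every $\mu$ outside $N$ and the medial axis. \qed

\subsection{Theorem~\ref{thm:exp}}

We begin with a sufficient condition for the criterion.

\begin{lemma}\label{lmm:rad}
Assume \textbf{(A0)}. Let $(e_j)$ be an orthonormal system whose closed span contains $K$, and let $s_j>0$ with $\sum_js_j^2<\infty$. Let $\xi_j$ be independent uniform signs. Then $\Lambda(K)<\infty$ provided that
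\[
w:=\sup_N\,\E\max_{q\in K}\sum_{j\le N}\xi_j\ip q{e_j}/s_j<\infty .
\]
\end{lemma}

\begin{proof}
Let $U:=\sum_js_j\xi_j\omega_je_j$ with independent standard exponential $\omega_j$, independent of the signs. After scaling all $s_j$ by a constant, we may assume $\E\nm U\le1/2$. Put $\chi(x):=\max(1-\nm x,0)$, so that $\E\chi(U)\ge1/2$. For $g\in\G(K)$, integration by parts against the Laplace densities gives
\[
\E\sum_{j\le N}\chi(U)\partial_j^2g(U)=\E\sum_{j\le N}\partial_jg(U)\Big(\frac{\xi_j}{s_j}\chi(U)-\partial_j\chi(U)\Big)\le w+r_K .
\]
Letting $N\to\infty$, we obtain $\inf_{\nm x\le1}\Delta g(x)\le2(w+r_K)$.
\end{proof}

\subsubsection*{Part (i)}

Fix $\tau>\tau(\Q)$ and $\nu>\nu(\Q)$. For $k\ge1$, there are increasing subspaces $E_k$ and finite sets $T_k\subseteq E_k$ within Hausdorff distance $2^{-k}$ of $\Q$ such that $\dim E_k\le C2^{k\tau}$ and $\log|T_k|\le C2^{k\nu}$. Set $E_0=T_0=\{0\}$. Combine orthonormal bases of the spaces $E_k\cap E_{k-1}^\perp$ into a system $(e_j)$. Let $s_j:=k^{-1}2^{-k\tau/2}$ if $e_j$ belongs to the $k$-th of these spaces. Then $\sum_js_j^2<\infty$.

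Let the $\xi_j$ be independent, and either all uniform signs or all standard normal. For $v\in E_k$, the variable $X(v):=\sum_j\xi_j\ip v{e_j}/s_j$ is sub-Gaussian with parameter
\[
\nm v_*:=\Big(\sum_j\ip v{e_j}^2/s_j^2\Big)^{1/2}\le k2^{k\tau/2}\nm v .
\]
Link each point of $T_i$ to a nearest point of $T_{i-1}$. There are at most $|T_i|$ such links. They lie in $E_i$ and have norm at most $C2^{-i}$. Summing the sub-Gaussian maximal inequality over the levels gives
\begin{equation}\label{eq:chain}
\E\max_{\ell\in T_k}|X(\ell)|+\max_{\ell\in T_k}\nm\ell_*\le w_k:=C'\sum_{i\le k}i\,2^{i(\tau+\nu-2)/2}.
\end{equation}
The same bound holds if the sum defining $X$ is truncated to $j\le N$.

If $\tau(\Q)+\nu(\Q)<2$, choose $\tau+\nu<2$, so that $w_k$ is bounded. Let $k\to\infty$ in the truncated bound. We find that Lemma~\ref{lmm:rad} applies to the closed convex hull of $\Q\cup-\Q$, which satisfies \textbf{(A0)}. By Theorem~\ref{thm:main}, almost every $\mu$ is regular.

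For the statement on rates, take normal $\xi_j$ and $U:=\sum_js_j\xi_je_j$. Fix $x\in H$ and $k$, and put $\eps:=2^{-k}$ and $\lambda=\lambda_k:=1/(k^2w_k)$. Consider the open set
\[
A_k:=\big\{\mu:\ \exists q,q'\in\Q:\ \nm{q-q'}>6\eps,\ \Gamma_\mu(q)<\lambda\eps^2,\ \Gamma_\mu(q')<\lambda\eps^2\big\}.
\]
We show that $\Pr(x+U\in A_k)\le2/k^2$.

For $q\in\Q$, let $\ell(q)$ be a nearest point of $T_k$, and let $\Psi(q):=\ip{\ell(q)}q-\frac12\nm{\ell(q)}^2$. Then
\[
b(q',q):=\Psi(q')-\Psi(q)-\ip{\ell(q)}{q'-q}=\tfrac12\nm{q'-\ell(q)}^2-\tfrac12\nm{q'-\ell(q')}^2 .
\]
This is nonnegative, and it is at least $\eps^2$ if $\nm{q'-q}\ge3\eps$.

Let $S\subseteq\Q$ be finite. For $q\in S$, let $O_q$ be the set of $y\in H$ for which $q$ is the unique minimizer of $\frac12\nm{y-\cdot}^2-\lambda\Psi$ over $S$. As $\Q$ lies in the closed span of the $e_j$, ties have probability zero. So $x+U$ lies in exactly one $O_q$ almost surely. For $\mu\in O_q+\lambda\ell(q)$ and $q'\in S\setminus\{q\}$,
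\begin{equation}\label{eq:iso}
\tfrac12\nm{\mu-q'}^2-\tfrac12\nm{\mu-q}^2>\lambda b(q',q)\ge0 .
\end{equation}
Hence the translated sets $O_q+\lambda\ell(q)$ are disjoint. Call their union $O(S)$. The formula for a shifted Gaussian density, $\exp(-t)\ge1-t$, and \eqref{eq:chain} give
\begin{align*}
\Pr\big(x+U\in O(S)\big)&=\sum_{q\in S}\E\Big[\mathbf 1_{O_q}(x+U)\exp\Big(-\lambda X(\ell(q))-\tfrac12\lambda^2\nm{\ell(q)}_*^2\Big)\Big]\\
&\ge1-\lambda w_k-\tfrac12\lambda^2w_k^2\ge1-2/k^2 .
\end{align*}

Let $S$ increase to a dense subset of $\Q$. If $\mu\in A_k$, then eventually $S$ contains two points as in the definition of $A_k$. One of them is farther than $3\eps$ from any given point of $S$. By \eqref{eq:iso}, this excludes $\mu\in O(S)$. Fatou's lemma yields $\Pr(x+U\in A_k)\le2/k^2$.

By the Borel--Cantelli lemma, $\limsup_kA_k$ is null. Let $\mu$ lie outside this set and the medial axis, and let $\beta>\max(2,\tau+\nu)$. As $\Gamma_\mu(m)=0$, for all large $k$ and all $q\in\Q$,
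\[
\nm{q-m}>6\cdot2^{-k}\quad\Longrightarrow\quad\Gamma_\mu(q)\ge\lambda_k4^{-k}\ge c\,2^{-k(1+\beta/2)} .
\]
Since $\Q$ is bounded, this implies \eqref{eq:growth}. Apply Lemma~\ref{lmm:gap}, and let $\tau\searrow\tau(\Q)$ and $\nu\searrow\nu(\Q)$ along a sequence.

\subsubsection*{Part (ii)}

The building block is a well separated set on which a random linear function has two almost equal largest values.

\begin{lemma}\label{lmm:tie}
There is an integer $d_0$ such that the following holds for $d\ge d_0$. Let $S$ be a maximal $\frac12$-separated subset of the unit sphere of $\R^d$, and let $w(x)$ be a Borel choice of maximizer of $\ip x\cdot$ over $S$. Let $G\sim\mathcal N(0,I/d)$, $\nm u\le1/8$, and $X:=u+G$. With probability at least $3/4$, there is $w'\in S\setminus\{w(X)\}$ with $\ip X{w(X)-w'}\le600/d$.
\end{lemma}

\begin{proof}
Let $d\ge100$, $t:=1-100/d$, and $X':=u+tG+\sqrt{1-t^2}\,G'$ with an independent copy $G'$ of $G$. The pair $(X,X')$ is exchangeable. So $A:=\ip{X-X'}{w(X)}$ and $A':=\ip{X'-X}{w(X')}$ have the same law. We have
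\[
A=\frac{100}d\ip G{w(X)}-\sqrt{1-t^2}\,\ip{G'}{w(X)} .
\]
Maximality of $S$ gives $\max_{w\in S}\ip Gw\ge\frac78\nm G$, and so $\frac78\nm G-\frac14\le\ip G{w(X)}\le\nm G$. Thus, the first term lies in $[50/d,200/d]$ if $\frac67\le\nm G\le2$. The probability of this event tends to $1$ as $d\to\infty$. The second term is centered with variance at most $200/d^2$. So its modulus is less than $50/d$ with probability at least $0.92$.

For large $d$, it follows that both $A$ and $A'$ lie in $(0,300/d)$ with probability at least $3/4$. Now
\[
A+A'=\ip X{w(X)-w(X')}+\ip{X'}{w(X')-w(X)},
\]
and both summands are nonnegative. Hence $w':=w(X')$ has the required properties.
\end{proof}

Let $\eps_k:=2^{-k!}$, $d_k:=d_0\lceil\eps_k^{-\nu}\rceil$, and $b_k:=\lceil\eps_k^{\nu-\tau}\rceil$. Choose mutually orthogonal unit vectors $e_{k,i}$ and $d_k$-dimensional spaces $F_{k,i}$ for $k\ge1$ and $1\le i\le b_k$. Let $H_k$ be the span of those with first index $k$. Let $S_{k,i}\subseteq F_{k,i}$ be as in Lemma~\ref{lmm:tie}, and define
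\[
\Q_k:=\{\eps_k(e_{k,i}+w):i\le b_k,\ w\in S_{k,i}\},\qquad\Q:=\Big\{\sum_kq_k:q_k\in\Q_k\Big\}.
\]
The set $\Q$ is compact. For $4\eps_{k+1}\le\eps<4\eps_k$,
\[
N(\eps)\le\sum_{j\le k}b_j(d_j+1),\qquad M(\eps)\le\prod_{j\le k}b_j5^{d_j}.
\]
Hence $\tau(\Q)\le\tau$ and $\nu(\Q)\le\nu$. If $\nu=0$, then $\log M(\eps)\le(\tau+o(1))\log(1/\eps)$, because $\sum_{j\le k}j!\sim k!$. All points of $\Q_k$ have the same norm. So projecting $\mu$ onto $\Q$ amounts to maximizing $\ip\mu\cdot$ over each $\Q_k$.

Let $\mathcal B$ be the set of $\mu$ for which no $m\in\Q$ and $c>0$ satisfy \eqref{eq:growth} with $\beta=\tau+\nu$. Its complement is a countable union of closed sets, so $\mathcal B$ is Borel. By Lemma~\ref{lmm:gap}, and because the medial axis is null, it suffices to show that $\mathcal B$ is not null.

Let $U$ be any random variable in $H$. As $P_{H_k}U\to0$ almost surely, there are an infinite set $\mathcal K\subseteq\mathbb N$ and summable $\eta_k>0$, $k\in\mathcal K$, with $\Pr(\nm{P_{H_k}U}>\eta_k)\le1/4$. For $k\in\mathcal K$, averaging over $i$ gives an index $i=i(k)$ with
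\[
\E\big[\nm{P_{F_{k,i}}U}^2\,\mathbf 1\{\nm{P_{H_k}U}\le\eta_k\}\big]\le\eta_k^2/b_k .
\]
Put $r_k:=16\eta_k/\sqrt{b_k}$. By Markov's inequality, with probability at least $1/2$,
\begin{equation}\label{eq:small}
\nm{P_{H_k}U}\le\eta_k\quad\text{and}\quad\nm{P_{F_{k,i}}U}\le r_k/8 .
\end{equation}

Let $G_k\sim\mathcal N(0,I/d_k)$ in $F_{k,i(k)}$ be independent of each other and of $U$. Set
\[
x:=\sum_{k\in\mathcal K}\big(3\eta_ke_{k,i(k)}+r_kG_k\big),\qquad\mu:=x+U .
\]
The series converges almost surely. Under \eqref{eq:small}, the maximum of $\ip\mu\cdot$ over the points of $\Q_k$ with index $i(k)$ is at least $2\eps_k\eta_k$. Over the other points it is at most $\sqrt2\eps_k\eta_k$. So the index $i(k)$ is selected.

Apply Lemma~\ref{lmm:tie} conditionally on $U$, with $u=P_{F_{k,i}}U/r_k$. With probability at least $3/8$, changing the $k$-th summand of a nearest point $m$ yields $q\in\Q$ with
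\[
\nm{q-m}\ge\frac{\eps_k}2,\qquad\Gamma_\mu(q)\le\frac{600\,\eps_kr_k}{d_k}\le9600\,\eta_k\,\eps_k^{1+(\tau+\nu)/2}.
\]
By the reverse Fatou lemma, this happens for infinitely many $k$ with probability at least $3/8$. As $\eta_k\to0$, we then have $\mu\in\mathcal B$. By Fubini's theorem, $\Pr(x+U\in\mathcal B)>0$ for some deterministic $x$. Since $U$ was arbitrary, $\mathcal B$ is not null. \qed

\subsection{Theorem~\ref{thm:slow}}

We first consider one block. Let $0<r\le1/2$ and $d\ge(48/r)^2$. Let $S$ be a maximal $(r/4)$-separated subset of the unit sphere of $\R^d$, and let $w(x)$ be a Borel choice of maximizer in $h(x):=\max_{w\in S}\ip xw$. The function $h$ is convex and $1$-Lipschitz, and
\[
(1-r^2/32)\nm x\le h(x)\le\nm x .
\]
Let $G,G'\sim\mathcal N(0,I/d)$ be independent. By the Gaussian Poincar\'e inequality, a $1$-Lipschitz function of $G$ has variance at most $1/d$. Fix $\nm u\le1$. The function $J(t):=\E h(u+tG)$ is convex, and
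\[
J(r)-J(0)\ge\sqrt{\nm u^2+r^2}-\frac r{\sqrt d}-\frac{r^2}{16}-\nm u\ge\frac{r^2}3-\frac{r^2}{48}-\frac{r^2}{16}=\frac{r^2}4 .
\]
Put $X:=u+rG$, $X':=X+rG'/\sqrt n$, and
\[
D:=h(X')-\ip{X'}{w(X)}=h(X')-h(X)-\frac r{\sqrt n}\ip{G'}{w(X)} .
\]
By convexity of $J$, we have $\E D=J(r\sqrt{1+1/n})-J(r)\ge r^2/(12n)$. Adding the standard deviations of the three terms, we see that the standard deviation of $D$ is at most $4r/\sqrt d$. Chebyshev's inequality gives
\begin{equation}\label{eq:chaos}
\Pr\big(w(X)\text{ maximizes }\ip{X'}\cdot\text{ over }S\big)=\Pr(D=0)\le\frac{(48n/r)^2}d .
\end{equation}

Now choose integers $1\le n_1<n_2<\cdots$ with $a_n\le8^{-k}$ for $n\ge n_k$. Put $r_k:=2^{-k}$ and take $d_k$ so large that $\sum_{n<n_{k+1}}(48n/r_k)^2/d_k\le2^{-k}$. Let $H_k$ be mutually orthogonal subspaces of dimension $d_k$. In $H_k$, take $S_k$, $w_k$, and independent $G_k$ as above with $r=r_k$. Define the compact set and the Gaussian variable
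\[
\Q:=\Big\{\sum_kr_kv_k:v_k\in S_k\Big\},\qquad Y:=\sum_kr_kG_k .
\]
For $Z=\mu+Y$, the average $\bar Z_n$ has the law of $\mu+Y/\sqrt n$. For $n_k\le n<n_{k+1}$, let $\pi_n(\mu)$ be the probability that $w_k(P_{H_k}\mu)$ maximizes $\ip{\bar Z_n}\cdot$ over $S_k$. This is a Borel function of $\mu$.

Let $U$ be an independent copy of $Y$ and let $x\in H$. As $\nm{P_{H_k}x}\le1$ for large $k$, \eqref{eq:chaos} gives $\sum_n\E\pi_n(x+U)<\infty$. Hence $\pi_n(\mu)\to0$ for almost every $\mu$.

Take such a $\mu$ outside the medial axis. Then $m$ is unique, $m_n\to m$ almost surely, and $P_{H_k}m=r_kw_k(P_{H_k}\mu)$. For $n_k\le n<n_{k+1}$, the $k$-th summands of $m_n$ and $m$ differ with probability at least $1-\pi_n(\mu)$. In that case,
\[
\nm{m_n-m}\ge r_k^2/4\ge2^{k-2}a_n .
\]
This proves the theorem. \qed

\subsection{Corollary~\ref{coro}}

\begin{enumerate}
\item Let $c\in K$ be nonzero with finitely many nonzero coordinates. Put $T:=\sum_j|c_j|^{2/3}$ and $s_j:=|c_j|^{1/3}/\sqrt T$, so that $\sum_js_j^2=1$. As $K$ is solid, $g(x):=\sum_j|c_j|\sqrt{x_j^2+s_j^2}$ belongs to $\G(K)$. For $\nm x\le1$, Jensen's inequality gives
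\[
\Delta g(x)=T^{3/2}\sum_{j:\,c_j\ne0}s_j^2\big(1+x_j^2/s_j^2\big)^{-3/2}\ge(T/2)^{3/2}.
\]
So $\Lambda(K)=\infty$ if the sums $\sum_j|x_j|^{2/3}$ are unbounded on $K$.

Conversely, let these sums be bounded by $T$. Consider $\sum_{j\le N}x_j/(t_j+2^{-j})$ for $x\in K$ with nonnegative coordinates and $t\in[0,1]^N$ with $\sum_jt_j^2\le1$. This function is continuous, linear in $x$, and convex in $t$. For each $x$, choosing $t_j$ proportional to $x_j^{1/3}$ makes it at most $T^{3/2}$. By the minimax theorem, one $t$ achieves this bound for all $x$. A diagonal limit in $N$ gives a square summable sequence $s_j=t_j+2^{-j}$ with $\sum_j|x_j|/s_j\le T^{3/2}$ on $K$. Lemma~\ref{lmm:rad} yields $\Lambda(K)<\infty$.

For a box, the supremum in (i) is $\sum_jb_j^{2/3}$. For an ellipsoid, it is $(\sum_jb_j)^{2/3}$, by H\"older's inequality and its case of equality.

\item In the Fourier basis, $K$ is an ellipsoid with semi-axes of order $j^{-s/D}$. So the first claim follows from (i). Closed subsets satisfy $\nu(\Q)\le\tau(\Q)\le D/s$, and Theorem~\ref{thm:exp}~(i) gives the rates.

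For $s=D$, sharpness follows from Theorem~\ref{thm:main}. For $s<D$, it suffices to treat $s/(2D)<\gamma\le1/2$. Take the set from the proof of Theorem~\ref{thm:exp}~(ii) with $\tau=\nu=1/(2\gamma)<D/s$, and let the $H_k$ be spanned by consecutive basis vectors. The squared Sobolev norm of its points is at most $C\sum_k\eps_k^{2-2\tau s/D}<\infty$. Hence a positive multiple of this set lies in $K$. Dilations preserve null sets and rates.

\item Here $N(\eps)\le M(\eps)\le\eps^{-d-o(1)}$, so $\tau(\Q)\le d$ and $\nu(\Q)=0$. Apply both parts of Theorem~\ref{thm:exp}. \qed
\end{enumerate}

\end{document}
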